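# Counting warm-started Newton steps in trust-region and other regularisations of LSQR

Claude

*Autonomous unpublished manuscript*

**Abstract** Krylov methods for regularised linear least-squares problems solve a new secular equation each time the subspace grows. We ask how many Newton steps this takes, in exact arithmetic, when each equation is started from the value accepted for its predecessor. For the trust-region problem, we show that the multiplier never rises by more than the smallest Ritz value falls. Consequently the starting errors of an entire run, suitably scaled, sum to less than one. For a relative tolerance $\epsilon\le\frac12$ and any $j\ge2$, the $j$th most expensive equation then needs at most $\max\{1,\lceil\log_2(\ln(1/\epsilon)/\ln(2j/3))\rceil\}$ steps, whatever the data and however long the run. This is attained to within four steps, and to within one if $j\ge36$. The most expensive equation may be slow, but one rational step per run is enough to limit its cost to $2\log_2\ln(1/\epsilon)+O(1)$ steps. For a Newton-like iteration applied to $p$th-power regularisation, $p>2$, no such safeguard is needed. Weaker bounds, for all equations but one and a rescaled start, are given for the quadratically regularised least-$\ell_2$-norm problem.

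**Keywords** Linear least-squares · Trust-region · Secular equation · Warm start · Worst-case complexity

**Mathematics Subject Classification** 65F22 · 65H05 · 65K05 · 65Y20

## 1 Introduction

### 1.1 Motivation

Suppose that $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$ satisfy $A^Tb\ne0$, and write $\|\cdot\|$ for the Euclidean norm. Cartis, Gould and Toint [4] treat several regularised forms of $Ax=b$ by minimizing over the nested subspaces generated by LSQR [17]. We call the work done in the $k$th subspace *stage* $k$. It consists of solving a scalar secular equation by a Newton-like method, each step of which requires a fresh bi-diagonal factorization.

Their experiments [4, Tables 1–3] record the least, mean and greatest number of steps over the stages of a run. The mean is always below four and the maximum is at most six. Neither responds much to a hundredfold increase in the condition number.

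The available theory does not explain this. The convergence factor in [4, Lemma A.1] depends on the data. So does the doubly logarithmic bound obtained by Ye [19] for a combination of bisection and Newton's method. Higher-order iterations [11] also concern one equation at a time. Convergence analyses of Krylov trust-region methods [2, 14] take the subspace problems as solved, while Gazzola and Sabaté Landman [6] avoid solving them by taking a single root-finding step per stage.

The closest results that we know concern the ordering of the roots. Lukšan, Matonoha and Vlček [15] proved that trust-region multipliers do not decrease as the subspace grows, and Cartis, Gould and Lange [3] did the same for $p$th-power regularisation. Thus the previous root, a starting value used in the GLTR method [10], lies on the correct side of the new one. Our question is whether it must also be close enough to make the cost independent of the data.

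### 1.2 The problem

We study the problems

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \|Ax-b\|\quad\text{subject to}\quad\|x\|\le\Delta,\tag{1.1}$$

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \frac12\|Ax-b\|^2+\frac\sigma p\|x\|^p,\tag{1.2}$$

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \|Ax-b\|+\frac\sigma2\|x\|^2,\tag{1.3}$$

where $\Delta,\sigma>0$ and $p>2$. Arithmetic is exact, and each secular equation is solved to a relative tolerance $\epsilon\in(0,\frac12]$. In a run of $K$ stages, let $N_k$ be the number of steps taken at stage $k$, and let $N_{(1)}\ge\dots\ge N_{(K)}$ be the same numbers in decreasing order. We seek bounds that do not involve $A$, $b$, $\Delta$ or $\sigma$. They will be expressed through

$$L\stackrel{\rm def}=\ln\frac1\epsilon\quad\text{and}\quad M(t)\stackrel{\rm def}=\max\left\{1,\left\lceil\log_2\frac{L}{\ln(2t/3)}\right\rceil\right\},\qquad t\ge2.\tag{1.4}$$

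Our main result is that the warm-started Newton method for (1.1) satisfies $N_{(j)}\le M(j)$ for every $j\ge2$, and that this is sharp up to a small additive constant. For example, when $\epsilon=2^{-52}$, at most four stages of any run need more than five steps. We write $\log^+=\max(\log,0)$.

### 1.3 Organisation

Section 2 contains the comparison of successive subspaces on which everything rests, followed by upper and lower bounds for (1.1). Problems (1.2) and (1.3) are the subject of Sects. 3 and 4, and Sect. 5 discusses the scope of the results. Two estimates for a single secular equation are proved in Appendix A.

## 2 The least-squares trust-region problem

### 2.1 Solution characteristics

After $k$ steps, Golub–Kahan bi-diagonalisation [7] provides an orthonormal basis $V_k$ of the $k$th Krylov space of $A^TA$ and $A^Tb$. It also provides a $(k+1)$ by $k$ lower bi-diagonal matrix $B_k$ such that

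$$\|AV_ky-b\|=\|B_ky-\beta_1e_1\|,\qquad\beta_1=\|b\|.$$

We choose the signs of the basis vectors so that $B_k$ has diagonal $\alpha_1,\dots,\alpha_k$ and sub-diagonal $-\beta_2,\dots,-\beta_{k+1}$. A run of $K$ stages has $\alpha_k,\beta_k>0$ for $k\le K$, and $\beta_{K+1}\ge0$.

The tridiagonal matrix $T_k=B_k^TB_k$ is positive definite, its sub-diagonal is negative, and $T_{k-1}$ is its leading block. The eigenvalues of $T_{k-1}$ and $T_k$ therefore interlace strictly. We denote the smallest eigenvalue (Ritz value) of $T_k$ by $\theta_k$. For $\lambda>-\theta_k$, let

$$y_k(\lambda)=\alpha_1\beta_1(T_k+\lambda I)^{-1}e_1\quad\text{and}\quad\pi_k(\lambda)=\|y_k(\lambda)\|.$$

The spectral decomposition of $T_k$ gives

$$\pi_k(\lambda)^2=\frac{a_k}{(\lambda+\theta_k)^2}+Q_k(\lambda).\tag{2.1}$$

Here $a_k>0$, and $Q_k$ is a positive combination of the terms $(\lambda+t)^{-2}$, with $t$ ranging over the other eigenvalues. In particular $Q_1=0$.

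Over the $k$th subspace, the solution of (1.1) or (1.2) is $V_ky_k(\lambda_k)$, where

$$\lambda_k=\min\{\lambda\ge0:\ \pi_k(\lambda)\le r(\lambda)\}.\tag{2.2}$$

For (1.1) we have $r(\lambda)=\Delta$, and for (1.2) we have $r(\lambda)=(\lambda/\sigma)^{1/(p-2)}$; see [4, Sects. 2.3.2 and 3.2]. We set $\lambda_0=0$.

### 2.2 Comparing successive subspaces

Inequalities between matrices or vectors are meant entry by entry. We shall repeatedly use the fact that a symmetric positive definite matrix with non-positive off-diagonal entries has a non-negative inverse.

**Lemma 2.1** *Let $C'\le C$ be $k$ by $(k-1)$ lower bi-diagonal matrices, both with non-negative diagonal and non-positive sub-diagonal. Then, for every $\mu>0$,*

$$\|(CC^T+\mu I)^{-1}e_1\|\le\|(C'C'^T+\mu I)^{-1}e_1\|.$$

*Proof* The matrices with this sign pattern form a convex set. It thus suffices to show that, at any such $C$, the derivative of $e_1^T(CC^T+\mu I)^{-2}e_1$ in a direction $E\ge0$ is non-positive.

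Both $F=CC^T+\mu I$ and $G=C^TC+\mu I$ have non-negative inverses. Hence $v=F^{-1}e_1\ge0$ and $w=F^{-2}e_1\ge0$. Since $C^TF^{-1}=G^{-1}C^T$ and $C^Te_1=C_{11}e_1$, we also have

$$C^Tv=C_{11}G^{-1}e_1\ge0\quad\text{and}\quad C^Tw=C_{11}G^{-2}e_1\ge0.$$

The derivative in question is

$$-2w^T(EC^T+CE^T)v=-2\,w^TE(C^Tv)-2\,v^TE(C^Tw)\le0.\qquad\square$$

The next lemma makes three comparisons. The first is the known monotonicity that underlies [3, 15]. The second, which is the key to our analysis, says that this monotonicity is reversed if each function is measured from its own rightmost pole. The third is a Gauss quadrature inequality of classical Chebyshev–Markov–Stieltjes type; for the use of quadrature in this setting, see [8, 9].

**Lemma 2.2** *For $2\le k\le K$, $\lambda>-\theta_k$ and $\mu>0$,*

$$\pi_{k-1}(\lambda)\le\pi_k(\lambda),\tag{2.3}$$

$$\pi_k(\mu-\theta_k)\le\pi_{k-1}(\mu-\theta_{k-1}),\tag{2.4}$$

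$$Q_k(\lambda)\le\pi_{k-1}(\lambda)^2.\tag{2.5}$$

*Proof* If $(T_k+\lambda I)y=f\ge0$, then $y\ge0$, and the first $k-1$ equations give $(T_{k-1}+\lambda I)y_{1:k-1}\ge f_{1:k-1}$. Therefore

$$(T_k+\lambda I)^{-1}\ge\begin{pmatrix}(T_{k-1}+\lambda I)^{-1}&0\\0&0\end{pmatrix}\ge0,\tag{2.6}$$

which implies (2.3).

For $t<\theta_j$, the $j$th pivot in the symmetric elimination of $T_k-tI$ is

$$d_j(t)=\frac1{e_j^T(T_j-tI)^{-1}e_j}.$$

This is a positive, decreasing function of $t$. The last pivot of the singular matrix $T_k-\theta_kI$ is zero. Thus $T_k-\theta_kI=CC^T$, where $C$ is $k$ by $(k-1)$ and lower bi-diagonal, with

$$C_{jj}=\sqrt{d_j(\theta_k)}\quad\text{and}\quad C_{j+1,j}=(T_k)_{j+1,j}/C_{jj}<0.$$

Define the first $k-2$ columns of $C'$ by the same formulae with $\theta_{k-1}$ in place of $\theta_k$. Let its last column be that of $C$ with the diagonal entry replaced by zero. As $\theta_{k-1}>\theta_k$, the pivots are reduced and the corresponding sub-diagonal entries become more negative, so $C'\le C$. Moreover

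$$C'C'^T=\begin{pmatrix}T_{k-1}-\theta_{k-1}I&0\\0&C_{k,k-1}^2\end{pmatrix}.$$

Lemma 2.1 now gives (2.4).

Finally, let $s_0,\dots,s_{2k-3}$ be the eigenvalues of $T_{k-1}$ together with those of $T_k$ other than $\theta_k$. They are distinct and exceed $\theta_k$. Let $q$ be the polynomial of degree at most $2k-3$ that interpolates $f(t)=(t+\lambda)^{-2}$ at these points. The divided difference $f[s_0,\dots,s_i]$ has sign $(-1)^i$, and so

$$q(\theta_k)=\sum_{i=0}^{2k-3}f[s_0,\dots,s_i]\prod_{l<i}(\theta_k-s_l)>0.$$

By tridiagonality, $e_1^TT_k^ie_1=e_1^TT_{k-1}^ie_1$ for $i\le2k-3$. Hence

$$\pi_{k-1}(\lambda)^2=\alpha_1^2\beta_1^2\,e_1^Tq(T_{k-1})e_1=\alpha_1^2\beta_1^2\,e_1^Tq(T_k)e_1=a_kq(\theta_k)+Q_k(\lambda),$$

which proves (2.5). $\square$

We may now complement the lower bound $\lambda_k\ge\lambda_{k-1}$ of [3, 15] by an upper bound.

**Theorem 2.3** *Let $r$ be continuous and non-decreasing on $[0,\infty)$, and positive on $(0,\infty)$. Then the values (2.2) satisfy*

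$$0\le\lambda_k-\lambda_{k-1}\le\theta_{k-1}-\theta_k\qquad(2\le k\le K)\tag{2.7}$$

*and*

$$\sum_{k=1}^K\frac{\lambda_k-\lambda_{k-1}}{\lambda_k+\theta_k}\le\frac{\lambda_K}{\lambda_K+\theta_K}<1.\tag{2.8}$$

*Proof* By (2.3), $\pi_{k-1}(\lambda_k)\le r(\lambda_k)$, and thus $\lambda_{k-1}\le\lambda_k$. Next let $\lambda=\lambda_{k-1}+\theta_{k-1}-\theta_k\ge\lambda_{k-1}$. Then (2.4) gives

$$\pi_k(\lambda)\le\pi_{k-1}(\lambda_{k-1})\le r(\lambda_{k-1})\le r(\lambda),$$

so that $\lambda_k\le\lambda$. This proves (2.7). It also shows that $\lambda_k+\theta_k$ is non-increasing. Each denominator in (2.8) is therefore at least $\lambda_K+\theta_K$, and the numerators sum to $\lambda_K$. $\square$

The $k$th term in (2.8) is the error in the previous root, divided by the distance from the new root to its nearest pole. As Appendix A shows, this ratio controls Newton's method.

### 2.3 The secular equations and their solution

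For the rest of Sect. 2, $r(\lambda)=\Delta$. Following Reinsch [18] and Hebden [12], and as recommended in [4], we apply Newton's method to $1/\pi_k(\lambda)=1/\Delta$. The step is

$$\lambda_+=\lambda+h\left(\frac{\pi_k(\lambda)}\Delta-1\right),\quad\text{where}\quad h=\frac{\pi_k(\lambda)}{|\pi_k'(\lambda)|}.\tag{2.9}$$

The *warm-started method* sets $\hat\lambda_0=0$. At stage $k$, it starts from $\lambda=\hat\lambda_{k-1}$, repeats (2.9) for as long as the test

$$\pi_k(\lambda)\le(1+\epsilon)r(\lambda)\tag{2.10}$$

fails, and calls the accepted value $\hat\lambda_k$. Thus $N_k$ is the number of iterates, including the starting one, that fail (2.10).

Let $\bar\lambda_k$ be defined by (2.2) with $(1+\epsilon)r$ in place of $r$, and let $\bar\lambda_0=0$. The test holds precisely when $\lambda\ge\bar\lambda_k$. The function $1/\pi_k$ is concave [4, Lemma 2.1], so (2.9) never passes the root $\lambda_k$. By Lemma A.1, each step multiplies $\lambda+\theta_k$ by at least $1+\epsilon$. Hence every stage is finite and, by induction,

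$$\bar\lambda_k\le\hat\lambda_k\le\lambda_k.\tag{2.11}$$

In particular, $y_k(\hat\lambda_k)$ solves the subspace problem exactly for some radius in $[\Delta,(1+\epsilon)\Delta]$. Note also that $N_1\le1$, because $1/\pi_1$ is affine.

#### 2.3.1 All stages but one

**Theorem 2.4** *For any $A$, $b$, $\Delta$ and $K\ge2$, the warm-started method satisfies*

$$N_{(j)}\le M(j)\qquad(2\le j\le K)\tag{2.12}$$

*and*

$$\frac1{K-1}\sum_{j=2}^KN_{(j)}\le\log_2^+\frac L{\ln K}+4.\tag{2.13}$$

*Moreover, fewer than $2+1/\epsilon$ stages take any step at all.*

*Proof* If $N_k\ge1$, then $\bar\lambda_k>0$ and $\pi_k(\bar\lambda_k)=(1+\epsilon)\Delta$. We measure the iterates of such a stage by

$$u=\frac{\lambda+\theta_k}{\bar\lambda_k+\theta_k}.\tag{2.14}$$

By (2.11), the starting value satisfies

$$1-u_0\le\delta_k\stackrel{\rm def}=\frac{\bar\lambda_k-\bar\lambda_{k-1}}{\bar\lambda_k+\theta_k}.$$

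Lemmas A.1 and A.2, with $z=\lambda+\theta_k$, show that $N_k\le M(j)$ whenever $\delta_k\le1/j$. Theorem 2.3, applied to the radius $(1+\epsilon)\Delta$, gives $\sum_k\delta_k<1$. So at most $j-1$ stages have $\delta_k>1/j$, and (2.12) follows.

For $2\le j\le K$ we have $\ln(2j/3)\ge\frac25\ln j$ and $\ln K/\ln j\le1+\log_2(K/j)$. Hence

$$M(j)\le1+\log_2^+\frac L{\ln K}+\log_2\Big(\tfrac52\big(1+\log_2(K/j)\big)\Big).$$

The mean of $\log_2(K/j)$ over $2\le j\le K$ is at most its mean over $1\le j\le K$, namely $K^{-1}\log_2(K^K/K!)<\frac32$. By concavity of the logarithm, the mean of the last term above is less than $\log_2(25/4)<3$. This gives (2.13).

Lastly, let $l$ be the final stage that takes a step. If stage $k<l$ takes a step, then $\hat\lambda_k+\theta_k\ge(1+\epsilon)(\hat\lambda_{k-1}+\theta_k)$. Using (2.11), and (2.7) for the values $\bar\lambda_k$, we obtain

$$\hat\lambda_k-\hat\lambda_{k-1}\ge\frac\epsilon{1+\epsilon}(\hat\lambda_k+\theta_k)\ge\frac\epsilon{1+\epsilon}(\bar\lambda_l+\theta_l).$$

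These increments sum to $\hat\lambda_{l-1}<\bar\lambda_l$, so there are fewer than $1+1/\epsilon$ of them. $\square$

Table 1 evaluates (2.12) for two tolerances.

**Table 1** Upper bounds on the number of stages, in any run, that need more than $N$ Newton steps

| $N$ when $\epsilon=2^{-52}$ | $N$ when $\epsilon=2^{-26}$ | Number of stages |
|---|---|---|
| 7 | 6 | 1 |
| 6 | 5 | 2 |
| 5 | 4 | 4 |
| 4 | 3 | 14 |
| 3 | 2 | 135 |

#### 2.3.2 The remaining stage

Inequality (2.8) permits one stage to start very close to a pole. Even then, (2.5) gives an estimate that is independent of the data.

**Theorem 2.5** *Let $k\ge2$ and $\bar\Delta\ge\Delta$, and suppose that $\lambda^{(0)}\ge0$ satisfies $\pi_{k-1}(\lambda^{(0)})\le\bar\Delta<\pi_k(\lambda^{(0)})$. Then the iterates $\lambda^{(i)}$ generated by (2.9) satisfy*

$$\pi_k(\lambda^{(i)})\le\Big(1+\big(\tfrac49\big)^{i-1}\Big)\bar\Delta\qquad(i\ge1).\tag{2.15}$$

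*Proof* Define $\bar\lambda$ by $\pi_k(\bar\lambda)=\bar\Delta$, and let $u=(\lambda+\theta_k)/(\bar\lambda+\theta_k)$. The iterates $u_0,u_1,\dots$ are non-decreasing. We may suppose that $u_i<1$, as otherwise (2.15) is immediate.

Write (2.1) as $\pi_k^2/\bar\Delta^2=a/u^2+q(u)$. The function $q$ is convex and positive, $a+q(1)=1$, and $q(u_0)\le1$ by (2.5). Thus $q(u_0)-q(1)\le a\le1$. With $\omega(u)=u^{-2}-1$, convexity gives

$$\frac{\pi_k(\lambda^{(i)})^2}{\bar\Delta^2}-1\le a\,\omega(u_i)+a\,\frac{1-u_i}{1-u_0}.\tag{2.16}$$

By Lemma A.1, $u_1\ge\sqrt a$ and $u_{l+1}\ge S(u_l)$ for $l<i$, where $S(u)=\frac12u(3-u^2)$. For $s=u^2\in(0,1)$,

$$\frac{\omega(S(u))}{\omega(u)}=\frac{(1-s)(4-s)}{(3-s)^2}\le\frac49,$$

the inequality being equivalent to $5s^2\le21s$. Since $a\,\omega(u_1)\le1$, the first term on the right of (2.16) is at most $(\frac49)^{i-1}$.

The same bound holds for the second term. If $u_0\le\frac12$, this term is at most $2a(1-u_i)\le a\,\omega(u_i)$. If $u_0>\frac12$, then $u_1\ge S(\frac12)=\frac{11}{16}$, and for $\frac{11}{16}\le u<1$ we have

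$$\frac{1-S(u)}{1-u}=\frac{(1-u)(2+u)}2\le\frac{215}{512}<\frac49.$$

In this case $1-u_i\le(\frac49)^{i-1}(1-u_0)$. The right side of (2.16) is therefore at most $2(\frac49)^{i-1}$, which implies (2.15). $\square$

#### 2.3.3 A safeguard

In the warm-started method, Theorem 2.5 applies with $\bar\Delta=(1+\epsilon)\Delta$. It shows that $\pi_k\le(1+2\epsilon)\Delta$ within $\log_{9/4}(1/\epsilon)+O(1)$ steps at every stage. It does not bound the number of steps needed to pass (2.10) itself, and Theorem 2.8 will show that there is no such bound. A single step of a different kind removes both this difficulty and the slow linear phase.

Let $k\ge2$, let $\lambda$ be an iterate that fails (2.10), and put $X=(T_k+\lambda I)^{-1}$ and $y=y_k(\lambda)$. Then $\pi_k(\lambda+s)=\|(I+sX)^{-1}y\|$. Let the two columns of $W$ be an orthonormal basis of $\operatorname{span}\{y,Xy\}$, and define

$$\tilde X=W^TXW,\qquad\tilde y=W^Ty,\qquad\tilde\pi(s)=\|(I+s\tilde X)^{-1}\tilde y\|.$$

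The *two-pole step* replaces $\lambda$ by $\lambda+s$, where $s$ is the positive root of $\tilde\pi(s)=\Delta$. It needs three bi-diagonal solves with the existing factor of $T_k+\lambda I$, and the solution of a quartic equation. The model $\tilde\pi^2$ is the two-point Gauss rule [8], and models with two poles have long been used for secular equations [1]. What matters here is that (2.7) guarantees the length of the step.

The *safeguarded method* is the warm-started method with one change. If a stage is unfinished after $M(2)$ Newton steps, it takes one two-pole step and then resumes (2.9). Both kinds of step are counted in $N_k$.

**Theorem 2.6** *The safeguarded method takes at most one two-pole step in any run. It satisfies all the conclusions of Theorem 2.4, and in addition*

$$N_{(1)}\le2M(2)+2.$$

*Proof* We have $\tilde y^Tq(\tilde X)\tilde y=y^Tq(X)y$ for every polynomial $q$ of degree at most three. For $s>0$, the function $(1+sx)^{-2}$ has a positive fourth derivative on $x\ge0$. It therefore lies above its cubic Hermite interpolant at the eigenvalues of $\tilde X$, and so $\tilde\pi(s)\le\pi_k(\lambda+s)$. Hence the two-pole step does not pass $\lambda_k$, and (2.11) persists. The proof of Theorem 2.4 is then unchanged. In particular, at most one stage is unfinished after $M(2)$ steps.

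At that stage, let $\bar s=\bar\lambda_k-\lambda>0$ and $s_0=\frac38\bar s$. We claim that the two-pole step is at least $s_0$. Since $\lambda\ge\bar\lambda_{k-1}$, (2.7) gives $\bar s\le\theta_{k-1}$. By interlacing, every eigenvalue $x$ of $X$ other than the largest, $x_1$, thus satisfies $\bar sx\le1$.

Let $f(t)=1-(1+t)^{-2}$. The function

$$\frac{f(t)}t=\frac1{1+t}+\frac1{(1+t)^2}$$

is convex and decreasing, with values $2$ at $t=0$ and $\frac34$ at $t=1$. Consequently the quadratic

$$q(x)=2s_0x\Big(1-\frac x{x_1}\Big)+f(s_0x_1)\frac{x^2}{x_1^2}$$

satisfies $f(s_0x)\le q(x)\le2s_0x$ on $[0,x_1]$. At the largest eigenvalue of $X$ we have $q(x_1)=f(s_0x_1)\le f(\bar sx_1)$. At each of the others, $q(x)\le\frac34\bar sx\le f(\bar sx)$. The eigenvalues of $\tilde X$ lie in $[0,x_1]$, and hence

$$\|y\|^2-\tilde\pi(s_0)^2=\tilde y^Tf(s_0\tilde X)\tilde y\le y^Tq(X)y\le y^Tf(\bar sX)y=\|y\|^2-\pi_k(\bar\lambda_k)^2.$$

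Thus $\tilde\pi(s_0)>\Delta$, and the claim follows.

After the two-pole step, the quantity (2.14) is therefore at least $\frac38$. Since $S(\frac38)>\frac12$, Lemmas A.1 and A.2 show that at most $1+M(2)$ further steps are taken. $\square$

For $\epsilon=2^{-52}$, no stage of the safeguarded method takes more than 16 steps.

### 2.4 Worst-case examples

All our examples come from one family. It is built from Stieltjes' continued fraction for a string carrying point masses [5].

**Lemma 2.7** *Let $K\ge2$ and $\vartheta_2>\dots>\vartheta_K>0$. There are data $A\in\mathbb R^{K\times K}$ and $b\in\mathbb R^K$, depending on $\eta>0$, that admit $K$ stages and have $\pi_1(0)=1$, and for which*

$$\theta_k\to\vartheta_k\quad\text{and}\quad\pi_k(\lambda)^2\to1+\frac1{(\lambda+\vartheta_k)^2}\qquad(2\le k\le K)\tag{2.17}$$

*as $\eta\to0$. The functions and their first derivatives converge uniformly on bounded subsets of $[0,\infty)$.*

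*Proof* Let $\ell_1=\eta^2$, $\ell_2=1$ and $\ell_i=\eta$ for $i\ge3$. Let $w_1=1/\eta$, and define $w_2,\dots,w_K>0$ by $w_2+\dots+w_k=1/\vartheta_k$. Writing $Y_i=x_i/\sqrt{\ell_i}$ and $Y_{K+1}=0$, set

$$(Ax)_i=\frac{Y_i-Y_{i+1}}{\sqrt{w_i}}\quad\text{and}\quad b_i=\sqrt{w_i}.$$

Then $A^Tb=e_1/\eta$, and $A^TA$ is tridiagonal and irreducible. The $k$th Krylov space is thus $\operatorname{span}\{e_1,\dots,e_k\}$. It follows that $\pi_k^2=-g_k'$, where

$$\begin{aligned}g_k(\lambda)&=\alpha_1^2\beta_1^2\,e_1^T(T_k+\lambda I)^{-1}e_1\\&=\max_{Y_1,\dots,Y_k}\Big\{2Y_1-\sum_{i=1}^k\Big(\lambda\ell_iY_i^2+\frac{(Y_i-Y_{i+1})^2}{w_i}\Big)\Big\}\end{aligned}$$

and $Y_{k+1}=0$. Eliminating $Y_k,\dots,Y_1$ in turn gives $g_k=H_1$, where

$$H_{k+1}=0\quad\text{and}\quad\frac1{H_i}=\lambda\ell_i+\frac1{w_i+H_{i+1}}.$$

Differentiation with respect to $\lambda$ yields

$$\pi_k^2=\frac{(1+\eta H_2)^2-H_2'}{\big(1+\lambda\eta(1+\eta H_2)\big)^2}.$$

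If $k=1$, then $H_2=0$ and $\pi_1(0)=1$. If $k\ge2$, then $H_2$ is a smooth function of $(\lambda,\eta)\in[0,\infty)^2$ that equals $1/(\lambda+\vartheta_k)$ when $\eta=0$. This proves the assertions about $\pi_k$.

The inverse of the leading $k$ by $k$ block of $A$ is upper triangular, with entries $\sqrt{\ell_iw_j}$ for $i\le j$, and its squared norm is $1/\theta_k$. Its second row has squared norm $1/\vartheta_k$, and its other rows tend to zero. Hence $\theta_k\to\vartheta_k$. $\square$

If $\Delta=\sqrt2$ and $\vartheta_2<1$, then $\lambda_k\to1-\vartheta_k$ for $k\ge2$. So the upper bound in (2.7) cannot be multiplied by any constant less than one. The step counts are also essentially best possible.

**Theorem 2.8** *Let $\epsilon\in(0,\frac12]$, and let $I$ be any positive integer.*

(i) *For each $j\ge2$ there is a problem with $K=j+1$ on which the warm-started method, with or without the safeguard, has*

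$$N_k>\log_2\frac L{\ln(16j)}\qquad(2\le k\le K).$$

*In particular $N_{(j)}\ge M(j)-4$, and $N_{(j)}\ge M(j)-1$ if $j\ge36$.*

(ii) *There is a problem with $K=2$ and $\lambda_1=0$ on which the Newton iterates for stage 2, started from $\lambda_1$, satisfy*

$$\pi_2(\lambda^{(i)})>\Big(1+\tfrac16\big(\tfrac49\big)^i\Big)\Delta\qquad(0\le i\le I).$$

*Thus the factor $\frac49$ in Theorem 2.5 cannot be reduced.*

(iii) *There is a problem with $K=2$ on which the warm-started method without the safeguard has $N_2>I$.*

(iv) *For each $K\ge2$ there is a problem on which Newton's method, if restarted from zero at every stage, has $N_k>I$ for all $2\le k\le K$.*

*Proof* We use Lemma 2.7. The limits in (2.17) have non-vanishing derivatives, so the maps (2.9) converge uniformly on bounded sets, as does any fixed number of their iterates. It is therefore enough to establish strict inequalities for finitely many iterates of the limiting maps, and then to take $\eta$ small.

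(i) Take $\Delta=\sqrt2$ and $\vartheta_k=1-(k-1)/(2j)$. Then $\lambda_1=0$ and $\lambda_k\to(k-1)/(2j)$. By (2.11), stage $k$ starts in $[0,\lambda_{k-1}]$. In the limit, the variable $u=\lambda+\vartheta_k$ thus starts in $[\frac12,1-\frac1{2j}]$, and Newton's method is applied to $\phi(u)=\phi(1)$, where $\phi(u)=u/\sqrt{1+u^2}$.

On $[\frac12,1]$ we have $0<\phi'\le1$ and $-\phi''=3u(1+u^2)^{-5/2}>\frac14$. Taylor's theorem gives $1-u_{i+1}\ge(1-u_i)^2/8$, and hence $1-u_i\ge8(16j)^{-2^i}$. By concavity,

$$\frac{\pi_k}\Delta-1=\frac{\phi(1)-\phi(u_i)}{\phi(u_i)}\ge\frac{\phi'(1)}{\phi(1)}(1-u_i)\ge4(16j)^{-2^i}.$$

This is at least $4\epsilon$ whenever $0\le i\le\log_2(L/\ln(16j))$, uniformly in the starting value. All these iterates fail (2.10), and they precede any use of the safeguard. This proves the bound on $N_k$. The comparisons with $M(j)$ follow because $\ln(16j)/\ln(2j/3)$ is less than $16$ for $j\ge2$, and at most $2$ for $j\ge36$.

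(ii) Take $\Delta=\vartheta_2=1$, so that $\lambda_1=0$. Put $z=\lambda+1$ and $\rho=\sqrt{1+z^{-2}}$. The limiting iteration starts from $z_0=1$ and is

$$z_+=z+\frac{z\rho^2}{1+\rho}\le\frac32z+\frac1{2z}.$$

For $z\ge1$ this gives $z_+^2+\frac75\le\frac94(z^2+\frac75)$, and so $z_i^2<\frac{12}5(\frac94)^i$. As $1+\rho_i<\frac52$, we find

$$\rho_i-1=\frac{z_i^{-2}}{1+\rho_i}>\frac16\Big(\frac49\Big)^i.$$

(iii) Take $\vartheta_2=1$ and $\Delta=1/(1+\epsilon)$. Then $\hat\lambda_1=0$. The limit of $\pi_2$ exceeds $1=(1+\epsilon)\Delta$ everywhere, so every limiting iterate fails (2.10).

(iv) Take $\Delta=\frac12$ and any admissible $\vartheta_k$. For $k\ge2$, the limit of $\pi_k$ exceeds $2\Delta$ everywhere, and again every limiting iterate fails (2.10). $\square$

In part (i), $\ln(16j)\le5\ln K$. Every stage but the first thus takes more than $\log_2(L/\ln K)-3$ steps, which should be compared with (2.13).

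## 3 The regularised least-squares problem

### 3.1 Iterative solution

For (1.2) we have $r(\lambda)=(\lambda/\sigma)^{1/(p-2)}$. We linearize $1/\pi_k$ but retain $r$ exactly. With $h$ as in (2.9), the new iterate is $\lambda+s$, where $s$ solves

$$\pi_k(\lambda)=\Big(1+\frac sh\Big)r(\lambda+s).\tag{3.1}$$

If $\pi_k(\lambda)>r(\lambda)$, there is exactly one positive solution. For $p=3$, this is the correction proposed in [4, (3.10)], and it requires the root of a quadratic. For other $p$ it is an explicit scalar equation that involves no further factorization, and we count its solution as part of the step.

As before, we set $\hat\lambda_0=0$, start stage $k$ from $\hat\lambda_{k-1}$, and stop when (2.10) holds. Concavity of $1/\pi_k$ gives $\pi_k(\lambda+s)\ge r(\lambda+s)$, so the root is never passed.

### 3.2 The secular equations and their solution

Because $r$ now grows like a power of $\lambda$, no safeguard is needed.

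**Theorem 3.1** *For any $A$, $b$, $\sigma>0$, $p>2$ and $K\ge2$, the warm-started iteration (3.1) satisfies (2.12) and (2.13). Moreover*

$$N_{(1)}\le M(2)+1+\Big\lceil2\ln^+\frac{p-2}2\Big\rceil,$$

*and $N_{(1)}\le M(3)+1$ if $p\le3$.*

*Proof* Consider stage $k$, and let $\Delta=r(\bar\lambda_k)$, so that $\pi_k(\bar\lambda_k)=(1+\epsilon)\Delta$. If both $\lambda$ and $\lambda+s$ fail the test, then $r(\lambda+s)<\Delta$. By (3.1), $s$ then exceeds the correction in (2.9). Thus the conclusions of Lemma A.1 hold for consecutive failing iterates. Every stage is finite, (2.11) holds, and (2.12) and (2.13) follow exactly as in Theorem 2.4.

Now suppose that $N_k\ge2$. Then $k\ge2$, since (3.1) is exact at stage 1. Use the variable (2.14), and put

$$c=p-2\quad\text{and}\quad a=1-\frac{Q_k(\bar\lambda_k)}{\pi_k(\bar\lambda_k)^2}.$$

Lemma A.1 and (2.1) give $u_1^2\ge a$. Also, by (2.5) and the test passed at stage $k-1$,

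$$1-a\le\frac{Q_k(\hat\lambda_{k-1})}{\pi_k(\bar\lambda_k)^2}\le\frac{\pi_{k-1}(\hat\lambda_{k-1})^2}{\pi_k(\bar\lambda_k)^2}\le\Big(\frac{\hat\lambda_{k-1}}{\bar\lambda_k}\Big)^{2/c}\le u_0^{2/c}\le u_1^{2/c}.$$

Hence $u_1^2+u_1^{2/c}\ge1$.

If $c\le1$, it follows that $u_1\ge1/\sqrt2>\frac23$. Lemma A.2 then gives $N_k\le1+M(3)\le1+M(2)$.

If $c>1$, then either $u_1^2\ge\frac12$ or $u_1^2\ge1-2^{-1/c}$. In both cases $u_1^2\ge1/(2c)$. While $u\le\frac12$, each step to another failing iterate multiplies $u^2$ by at least $(11/8)^2>\exp(\frac12)$. So after at most $\lceil2\ln^+(c/2)\rceil$ further steps, either the stage has ended or $u\ge\frac12$. By Lemma A.2, at most $M(2)$ steps then remain. $\square$

For cubic regularisation with $\epsilon=2^{-52}$, no stage of any run takes more than seven steps.

## 4 The regularised least-$\ell_2$-norm problem

### 4.1 Solution characteristics

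Problem (1.3) is the subproblem of Nesterov's modified Gauss–Newton method [16]. We assume here that $\beta_{K+1}>0$. The LSQR residual norms $\nu_k=\min_y\|B_ky-\beta_1e_1\|$ are then positive and non-increasing. The subspace solution is $V_ky_k(\lambda)$, where $\lambda>0$ solves [4, (4.7)]

$$\sigma\tau_k(\lambda)=1,\qquad\tau_k(\lambda)=\frac{\|B_ky_k(\lambda)-\beta_1e_1\|}\lambda=\beta_1\|(B_kB_k^T+\lambda I)^{-1}e_1\|.$$

Since $T_k(y_k(\lambda)-y_k(0))=-\lambda y_k(\lambda)$, we have

$$\tau_k(\lambda)^2=\frac{\nu_k^2}{\lambda^2}+R_k(\lambda),\quad\text{where}\quad R_k(\lambda)=y_k(\lambda)^TT_k^{-1}y_k(\lambda)\tag{4.1}$$

decreases with $\lambda$. Set $\nu_0=\beta_1$, $R_0=0$ and $\tau_0(\lambda)=\beta_1/\lambda$. Then, for $k\ge1$ and $\lambda>0$,

$$R_k(\lambda)\ge R_{k-1}(\lambda)\quad\text{and}\quad\tau_k(\lambda)\le\tau_{k-1}(\lambda).\tag{4.2}$$

The first inequality follows from (2.6). The second is Lemma 2.1, with $C=B_k$ and with $C'$ obtained by replacing $\alpha_k$ by zero.

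### 4.2 The secular equations and their solution

By (4.2), the roots now move to the left as $k$ grows, so the previous root is on the wrong side for Newton's method. We correct for this by rescaling it. Set $\hat\lambda_0=\sigma\beta_1$, and proceed as follows at stage $k$.

* If $\sigma^2\nu_{k-1}^2\le\epsilon\hat\lambda_{k-1}^2$, set $\hat\lambda_k=\hat\lambda_{k-1}$. We call such a stage *frozen*; all later stages are then frozen too.
* Otherwise apply Newton's method to $1/\tau_k(\lambda)=\sigma$, as in [4, Sect. 4.3], starting from $\hat\lambda_{k-1}\nu_k/\nu_{k-1}$. Let $\hat\lambda_k$ be the first iterate with $\sigma\tau_k(\lambda)\le1+\epsilon$.

**Theorem 4.1** *Suppose that $\beta_{K+1}>0$, and let $l$ be the last stage that is not frozen. Then $|\sigma\tau_k(\hat\lambda_k)-1|\le\epsilon$ for every $k$. The stages other than $l$ take at most $(K-1)M(2)+2L$ steps in all, and for each $t\ge2$, fewer than $tL/2$ of them take more than $M(t)$ steps.*

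*Proof* We have $\sigma\tau_0(\hat\lambda_0)=1$. For $k\le l$, the starting value $\lambda^{(0)}$ is at most $\hat\lambda_{k-1}$, and (4.1) and (4.2) give

$$\tau_k(\lambda^{(0)})^2=\frac{\nu_{k-1}^2}{\hat\lambda_{k-1}^2}+R_k(\lambda^{(0)})\ge\tau_{k-1}(\hat\lambda_{k-1})^2.$$

The function $\tau_k$ has the form required by Lemma A.1, with $z=\lambda$, and $1/\tau_k$ is concave [4, Lemma 4.1]. By induction, each stage $k\le l$ starts at or to the left of its root, is finite, and ends with $1\le\sigma\tau_k(\hat\lambda_k)\le1+\epsilon$. For $k>l$, (4.1), (4.2) and the freezing condition give

$$1-\epsilon\le\sigma^2R_l(\hat\lambda_l)\le\sigma^2\tau_k(\hat\lambda_l)^2\le\sigma^2\tau_l(\hat\lambda_l)^2\le(1+\epsilon)^2.$$

This proves the first assertion.

The ratios $\gamma_k=\hat\lambda_k/(\sigma\nu_k)$ are non-decreasing. Moreover $\gamma_0=1$, and $\gamma_{l-1}<\epsilon^{-1/2}$ because stage $l$ is not frozen. At a stage $k<l$ that takes a step, define $\bar\lambda$ by $\sigma\tau_k(\bar\lambda)=1+\epsilon$, and let $u=\lambda/\bar\lambda$. As $\bar\lambda\le\hat\lambda_k$, we have $u_0\ge\gamma_{k-1}/\gamma_k$. The values $\ln(1/u_0)$ for these stages therefore sum to less than $L/2$.

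By Lemmas A.1 and A.2, a stage that takes more than $M(t)$ steps has $\ln(1/u_0)\ge1-u_0>1/t$. Fewer than $tL/2$ stages $k<l$ can do so.

Finally, if a stage has $i\ge1$ iterates with $u<\frac12$, then $(11/8)^{i-1}u_0<\frac12$, and so $i<4\ln(1/u_0)$. There are thus fewer than $2L$ such iterates over all $k<l$. Each of these stages has at most $M(2)$ other failing iterates, and frozen stages take no steps. $\square$

## 5 Comments and conclusions

Newton's method may take arbitrarily many steps on an isolated secular equation, and on every equation of a run after the first if it is restarted from zero. With warm starts, the equations for (1.1) and (1.2) share a total scaled starting error of less than one. The resulting guarantees are close in size to the counts observed in [4], and for (1.1) they determine the worst case of every order statistic $N_{(j)}$, $j\ge2$, to within four steps.

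Our bounds count steps on the secular equations. They do not limit the number of Krylov iterations, and they do not account for rounding errors. The treatment of (1.3) is less complete than that of the other two problems. We have not bounded the cost of stage $l$ in Theorem 4.1, we do not claim that this theorem is sharp, and we have not covered other powers of $\|x\|$ there.

The proof of Lemma 2.2 needs only $T_k+\lambda I$, and not $T_k$, to be positive definite. Provided that (2.2) is restricted to $\lambda>-\theta_k$, inequality (2.7) therefore also holds, up to breakdown of the Lanczos process, for the indefinite problems of [3, 10]. So does the first inequality in (2.8). Its right-hand side may then be large, however, and the worst-case counts in that setting remain to be determined.

## Appendix A

We collect here the two estimates used for a single equation. Let

$$S(u)=\tfrac12u(3-u^2).$$

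This is the scalar Newton–Schulz map [13]. It is increasing on $[0,1]$, where it satisfies $u\le S(u)\le1$.

**Lemma A.1** *For $z>0$, let $\chi(z)^2=\sum_ia_i/(z+c_i)^2$ be a finite sum with $a_i>0$ and $c_i\ge0$, and take $\chi>0$. Suppose that $\chi(\bar z)=(1+\epsilon)\Delta$, where $\bar z>0$ and $\epsilon\ge0$. If $0<z<\bar z$, then the Newton iterate $z_+$ from $z$ for the equation $1/\chi=1/\Delta$ satisfies*

$$z_+\ge\frac{z\chi(z)}\Delta\quad\text{and}\quad\frac{z_+}{\bar z}\ge(1+\epsilon)\,S\Big(\frac z{\bar z}\Big).$$

*Proof* Let $P=\chi^2$, and put

$$u=\frac z{\bar z},\qquad\rho=\frac{\chi(z)}{\chi(\bar z)}>1,\qquad h=\frac{\chi(z)}{|\chi'(z)|}=\frac{2P(z)}{|P'(z)|}.$$

Since every $c_i\ge0$, we have $h\ge z$. Thus $z_+=z+h(\chi(z)/\Delta-1)\ge z\chi(z)/\Delta$. For the same reason,

$$z_+=z-h+(1+\epsilon)h\rho\ge(1+\epsilon)\big(z+h(\rho-1)\big).\tag{A.1}$$

A term-by-term comparison shows that $|P'(v)|\ge|P'(z)|(z/v)^3$ for $v\ge z$. Integration over $[z,\bar z]$ gives

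$$P(z)-P(\bar z)\ge\tfrac12|P'(z)|\,z(1-u^2),$$

that is, $h(1-\rho^{-2})\ge z(1-u^2)$. As $1-\rho^{-2}\le2(\rho-1)$, we obtain $h(\rho-1)\ge\frac12z(1-u^2)$. Substitution in (A.1) completes the proof. $\square$

**Lemma A.2** *Let $\epsilon\in(0,\frac12]$, and suppose that $u_0,\dots,u_{N-1}\in(0,1)$ satisfy $u_{i+1}\ge(1+\epsilon)S(u_i)$ for $0\le i<N-1$. Then, for these $i$, $u_{i+1}\ge\frac{11}8u_i$ whenever $u_i\le\frac12$. If $u_0\ge1-1/t$ for some $t\ge2$, then $N\le M(t)$.*

*Proof* The first assertion is immediate from the formula for $S$. For the second, note that

$$\tfrac32\big(1-S(u)\big)=\tfrac34(1-u)^2(2+u)\le\big(\tfrac32(1-u)\big)^2\qquad(0\le u\le1).$$

Let $M=M(t)\ge1$, and suppose that $N>M$. By induction and (1.4),

$$\tfrac32\big(1-S(u_{M-1})\big)\le\Big(\frac3{2t}\Big)^{2^M}\le\epsilon.$$

Since $\epsilon\le\frac12$, this gives $u_M\ge(1+\epsilon)(1-\frac23\epsilon)\ge1$, which is a contradiction. $\square$
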